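# Monotone Pareto Pruning in Polynomial Time: An $O(\log^* k)$-Approximate Lottery over at Most $k$ Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker facing a large Pareto front can inspect only a few of its solutions. Boehmer and Wittmann proposed choosing these by minimizing *directed coverage*. One of their main arguments is that the optimal choice is monotone: a selected solution that improves stays selected. However, the optimal choice is NP-hard to compute, and their monotonicity argument relies on optimality. We show that monotonicity is compatible with the best possible asymptotic approximation ratio, provided that the rule may randomize and may select fewer than $k$ solutions. For any number of objectives, we give a polynomial-time rule that selects at most $k$ of $n$ given solutions and never lowers the selection probability of a solution that improves. With probability at least $1-2^{-n}$, its directed coverage is within a factor $O(\log^* k)$ of that of the best $k$ solutions. If the number of objectives is part of the input, even non-monotone rules cannot achieve $o(\log^* k)$, unless NP has randomized quasi-polynomial-time algorithms.

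## 1 Introduction

Optimizing several objectives at once typically leaves far more Pareto optimal solutions than a person can compare. *Pareto pruning* asks for $k$ of them that represent the rest well. Boehmer and Wittmann (2025) studied this task with the axiomatic method of social choice. They found that the popular measures uniformity and coverage violate *monotonicity*: a solution can lose its place because it became better. They introduced *directed coverage*, which charges a representative only for the objectives in which it falls short, and proved that its optimal selections are monotone. They also proved that optimizing it is NP-hard for three objectives.

This raises the question of whether monotonicity survives when the selection must be computed efficiently. Approximation alone is well understood. Minimizing directed coverage is a special case of asymmetric $k$-center, which admits an $O(\log^* k)$-approximation (Panigrahy and Vishwanathan, 1998; Archer, 2001). Diakonikolas and Yannakakis (2009) used the same connection for approximate Pareto sets.

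These algorithms offer no monotonicity guarantee. Each solution is both a possible representative and a point to be represented. When it improves, it becomes harder for others to represent, which can change the choices made before it is considered. The known algorithms also work in stages, so the representatives chosen in one stage become the points to be represented in the next. Appendix A discusses similar difficulties in voting and mechanism design.

### 1.1 Our Contributions

Our main result (Theorem 1) is a randomized polynomial-time rule that selects at most $k$ solutions and has exactly monotone selection probabilities. It approximates directed coverage within $O(\log^* k)$ with probability at least $1-2^{-n}$. The hidden constant does not depend on the number of objectives. To our knowledge, no polynomial-time monotone rule with any approximation guarantee for this measure was known.

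Two simpler results provide context. The known hardness of asymmetric $k$-center transfers to directed coverage with an unbounded number of objectives (Proposition 2). Under the corresponding complexity assumption, monotonicity therefore costs such randomized rules only a constant factor. If the rule must be deterministic and select exactly $k$ solutions, we obtain the ratio $4k$ (Proposition 3).

| Rule | Computation | Size | Monotone | Ratio |
|---|---|---|---|---|
| Exact optimization | NP-hard | $k$ | yes | $1$ |
| Archer (2001) | polynomial | $k$ | no guarantee | $O(\log^* k)$ |
| Proposition 3 | polynomial | $k$ | yes | $4k$ |
| Theorem 1 | polynomial, randomized | $\le k$ | yes, in probability | $O(\log^* k)$ with high probability |

*Table 1: Guarantees for directed coverage.*

The main idea is to run the non-monotone computation on a random subset of the solutions. Its output then passes selection probability to nearby solutions that cannot influence the computation by improving. Some outputs have no such neighbor. We show that these failures can be repaired by solutions that are needed so rarely that a second monotone procedure pays for them.

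## 2 Preliminaries

An instance consists of a set $A$ of $n$ *alternatives* in $\mathbb Q^d$ and an integer $1\le k\le n$. All $d$ objectives are maximized. Let $\|a-s\|_+=\sum_{i=1}^d\max(a_i-s_i,0)$. The directed coverage of $S\subseteq A$ is
$$I_{DC}(S,A)=\max_{a\in A}\min_{s\in S}\|a-s\|_+ ,$$
and OPT is its minimum over all sets of size $k$.

Alternatives carry distinct labels from $\{1,\dots,n\}$, which break all ties. *Improving* $x$ means replacing its vector by one that is at least as large in every objective. Its label and all other alternatives stay the same. We allow dominated alternatives, so every improvement yields a valid instance.

We write $\log^*$ for the iterated logarithm, taken to be at least $1$. Randomized algorithms may draw uniform integers from any given range.

## 3 Monotone Pareto Pruning: Problem, Axiom, and Guarantees

### 3.1 Problem Setting

A *rule* maps each instance to a random nonempty set of at most $k$ alternatives.

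**Axiom (Monotonicity).** A rule is *monotone* if improving an alternative never decreases the probability that it is selected.

For deterministic rules that select exactly $k$ alternatives, this is the axiom of Boehmer and Wittmann applied to the selected set.

### 3.2 Guarantees

**Theorem 1.** *There is a monotone randomized rule that runs in polynomial time and always selects a set $S$ of at most $k$ alternatives, such that*
$$I_{DC}(S,A)\le O(\log^* k)\cdot \mathrm{OPT}$$
*holds with probability at least $1-2^{-n}$ and in expectation. The hidden constant is absolute.*

The matching lower bound follows from Chuzhoy et al. (2005) by an embedding.

**Proposition 2.** *If $d$ is part of the input, no polynomial-time rule achieves ratio $o(\log^* k)$ with probability at least $2/3$, unless NP has randomized quasi-polynomial-time algorithms.*

A deterministic rule is obtained by ranking the alternatives by their prominence, defined in Section 4.1.

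**Proposition 3.** *There is a monotone deterministic polynomial-time rule that selects exactly $k$ alternatives and has directed coverage at most $4k\cdot\mathrm{OPT}$.*

## 4 Algorithmic Analysis

This section constructs the rule of Theorem 1. All proofs are in Appendix B.

### 4.1 Connections to Asymmetric $k$-Center

Order the alternatives by decreasing sum of objective values, and write $u\succ v$ if $u$ comes before $v$. Define
$$c(u,v)=\begin{cases}\|v-u\|_+&\text{if }u\succ v\text{ or }u=v,\\ \infty&\text{otherwise,}\end{cases}\qquad c(S,v)=\min_{u\in S}c(u,v),$$
where an empty minimum is $\infty$. These costs satisfy the triangle inequality. They also have the following property.

> **(M)** When $x$ improves, no cost $c(x,v)$ increases, no cost $c(v,x)$ decreases, and all other costs are unchanged.

We say that $S$ *covers $U$ within $r$* if $c(S,v)\le r$ for all $v\in U$. If $S$ covers $A$ within $r$, then $I_{DC}(S,A)\le r$.

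The *prominence* of $x$ is $g(x)=c(A\setminus\{x\},x)$. Let $Z_r=\{x:g(x)>r\}$. Each alternative outside $Z_r$ is covered within $r$ by an earlier one, so $Z_r$ covers $A$ within $nr$.

A *fractional $r$-cover* of $A$ is a vector $y\in\mathbb R_{\ge0}^A$ with
$$\sum_{u\in A} y_u\le k\qquad\text{and}\qquad\sum_{u:\,c(u,v)\le r}y_u\ge1\quad\text{for all }v\in A .$$
Every such vector has $y_z\ge1$ for all $z\in Z_r$. Let $\lambda$ be the least $r\ge0$ for which a fractional $r$-cover exists. Define $\lambda_x^+$ in the same way under the extra constraint $y_x\ge1$, and $\lambda_x^-$ under the extra constraint $y_x=0$. The last two values may be infinite. All three can be computed by solving a linear program for each finite cost value.

**Lemma 4.**

- *(a) Some set of at most $k$ alternatives covers $A$ within $2\,\mathrm{OPT}$. Hence $\lambda\le2\,\mathrm{OPT}$.*
- *(b) For all $x$, we have $\lambda\le\lambda_x^+$ and $\lambda\le\lambda_x^-\le\lambda+g(x)$.*
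- *(c) When $x$ improves, $\lambda_x^+$ does not increase and $\lambda_x^-$ does not decrease. For each $C\ge1$, the inequality $g(x)>C\lambda$ is preserved.*
- *(d) If $Z_\lambda$ does not cover $A$ within $3\lambda$, then $\lambda>0$ and $\lambda_x^+\le3\lambda$ for all $x$.*

The next lemma trades the size of a cover against its radius.

**Lemma 5.** *Let $\theta\ge0$, and let $W\supseteq Z_\theta$ cover $A$ within $R$. For each integer $Q\ge1$, one can efficiently partition $W\setminus Z_\theta$ into $Q$ possibly empty classes, each of which together with $Z_\theta$ covers $A$ within $Q(R+\theta)$.*

We also need a version of Archer's rounding theorem for the costs $c$. This step is not assumed to be monotone.

**Lemma 6.** *There is an integer $\rho=O(\log^* k)$, depending only on $k$, with the following property. Given an instance that has a fractional $r$-cover, a deterministic polynomial-time algorithm finds at most $k$ of its alternatives that cover it within $\rho r$.*

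We now fix the parameters. Let $\alpha_0=\log_2(4k)$ and $\alpha_{i+1}=6+4\log_2\alpha_i$. Let $L$ be the first index with $\alpha_L\le33$, and set
$$D=7L+35,\quad K=12(D+36\rho),\quad Z=Z_\lambda,\quad Z^*=Z_{K\lambda},\quad m=k-|Z^*|.$$
The numbers $D$ and $K$ depend only on $k$ and are $O(\log^* k)$. We have $Z^*\subseteq Z$ and $|Z|\le k$. The rule will always select $Z^*$, which leaves $m$ places.

### 4.2 Monotone Credit

Fix a radius $r>0$ with $r\ge\lambda$, and write
$$B_j(v)=\{u:c(u,v)\le jr\}.$$
The *parents* of $v$ are the members of $B_1(v)\setminus\{v\}$. Every alternative outside $Z$ has a parent.

Given an integer $t\ge2$ and a red/blue coloring of the labels, we build the *net* $V$. Start with $V=\emptyset$ and scan the alternatives in the order $\succ$. Add a blue alternative $v$ if $c(V,v)>r$. Add a red alternative $v$ if $c(V,v)>tr$.

**Lemma 7.**

- *(a) The net covers $A$ within $tr$ and covers the blue alternatives within $r$. No member of $V$ has a parent in $V$. As an instance of its own, $V$ has a fractional $(t+1)r$-cover.*
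- *(b) Suppose labels are red independently with probability $\gamma$. Conditioned on any value of $V$, each alternative outside $V$ is red with probability at least $\gamma$.*

A *round* draws a coloring, builds the net, and puts weights on the net. There are two kinds of rounds.

- A **main round** has $t=35$ and *reach* $D$. Labels are red independently with probability $1/2$. Lemma 6, applied to $V$, gives a set $T\subseteq V$ of size at most $k$ that covers $V$ within $36\rho r$. Members of $T$ get weight $1$, and the other members of $V$ get weight $0$.
- A **sparse round** has $t=2$ and reach $1$. Draw $j\in\{1,\dots,\lceil\log_2(2n)\rceil\}$ with probability $2^{-j}$, adding the leftover probability to the last value. Labels are then red independently with probability $2^{-j}$. The weights form a fractional $3r$-cover of $V$.

In both cases, the weights are computed deterministically from $r$, $k$, and the labeled vectors in $V$ alone.

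Call $u$ *remote* if $c(V,u)>(t-1)r$. Call $x$ *eligible* if $x\notin V$ and no parent of $x$ is remote. In a round with reach $\ell$, the *heir* of $v\in V$ is the eligible alternative with the smallest label in $B_\ell(v)$, if one exists. Note that weights and heirs depend on the coloring only through $V$.

The *credit* of a red alternative is the total weight of the net members whose heir it is. Blue alternatives have credit $0$. The purpose of these definitions is that a red eligible alternative cannot enter the net by improving, as long as it keeps a parent.

**Lemma 8.** *Fix the kind of round and its coloring.*

- *(a) If $r\ge\lambda$ and $x\notin Z$ hold both before and after an improvement of $x$, then the credit of $x$ does not decrease.*
- *(b) If $r\le12\lambda$, then all credits sum to at most $m$.*

### 4.3 Net Members Without Heirs

If every member of $T$ had an heir or were close to $Z$, the heirs and $Z$ would form a good cover. This can fail. Moreover, $T$ depends on the coloring, so it may favor exactly the net members that have no heir. We therefore bound the cost of repairs in a way that holds however $T$ is chosen.

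Let $q(x)=|B_{32}(x)|$. Call $x$ *balanced* if
$$2^{q(u)}\ge64\,q(x)^4\qquad\text{for all }u\in B_7(x).$$
This property does not depend on the coloring. Call $s$ *blocked* in a main round if $B_2(s)$ contains a remote alternative.

Near a balanced alternative, some alternative earns more credit in sparse rounds than its probability of being blocked.

**Lemma 9.** *Let $x$ be balanced with $B_6(x)\cap Z=\emptyset$.*

- *(a) Each $s\in B_5(x)$ is blocked in a main round with probability at most $1/(64q(x)^3)$.*
- *(b) Some $s\in B_5(x)$ has expected credit at least $1/(32q(x)^3)$ in a sparse round.*

Balanced alternatives are easy to reach, because an unbalanced alternative has a nearby predecessor with an exponentially smaller value of $q$. To start this descent at a value bounded in terms of $k$, call a main round *typical* if every remote $u$ has some $u'\in B_1(u)$ with $q(u')<\log_2(4k)$.

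**Lemma 10.** *A main round is typical with probability at least $3/4$. Suppose that in a typical round, $v\in V$ has no heir and $B_D(v)\cap Z=\emptyset$. Then every member of $B_{D-1}(v)$ is blocked, and $B_{D-32}(v)$ contains a balanced alternative.*

### 4.4 The Rule

The rule first fixes monotone selection probabilities. It then builds a lottery over good covers that has exactly these probabilities. The second part need not be monotone.

**Step 1 (colorings).** Let $N=2^{13}n^9$. Independently draw colorings for $N$ main rounds and $N$ sparse rounds. The same colorings are used at every radius. Let $\bar a_x(r)$ and $\bar z_x(r)$ be the average credit of $x$ at radius $r$ in the main and sparse rounds, respectively.

**Step 2 (probabilities).** Set $h_x=1$ for $x\in Z$. For $x\notin Z$, let $\mathcal R_x=\{2^i:i\in\mathbb Z,\ \lambda_x^+\le2^i\le6\lambda_x^-\}$ and
$$h_x=\min\Big\{1,\ \sum_{r\in\mathcal R_x}\Big(\bar a_x(r)+\bar z_x(r)+\frac1n\Big)\Big\}.$$
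By Lemma 4(b), $\mathcal R_x\subseteq[\lambda,12\lambda]$, so at most four radii occur in total. Set $p_x=1$ for $x\in Z^*$ and $p_x=h_x/26$ otherwise.

**Step 3 (drafts).** We form a list of sets called *drafts*. If $Z$ covers $A$ within $3\lambda$, then $Z$ is the only draft. Otherwise, let $r$ be the power of two in $[3\lambda,6\lambda)$. Each typical main round at radius $r$ yields one draft, obtained by replacing every $v\in T$ as follows.

1. If $B_D(v)$ contains a member of $Z$, take such a member.
2. Otherwise, if $v$ has an heir, take the heir.
3. Otherwise, find a balanced $x\in B_{D-32}(v)$ using Lemma 10, and take the $s\in B_5(x)$ with the largest $\bar z_s(r)$.

**Step 4 (base).** Choose a draft $W$ uniformly from the list. Split $W\setminus Z^*$ into $208$ classes by Lemma 5 with $R=\theta=K\lambda$. Let $X$ be uniformly random among the classes of size at most $m/104$. Compute $\beta_x=\Pr[x\in X]$, given Step 1, by enumerating these choices. If there is no draft, or if $\beta_x>p_x$ for some $x$, declare *failure* and instead set $X=\emptyset$ and $\beta=0$.

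**Step 5 (completion).** For $x\notin Z^*\cup X$, let $\pi_x=(p_x-\beta_x)/(1-\beta_x)$. Draw a set $Y$ by systematic sampling (Madow, 1949): place half-open intervals of lengths $\pi_x$ end to end, draw $\xi$ uniformly from $[0,1)$, and take the alternatives whose intervals meet $\xi+\mathbb Z$. Output $Z^*\cup X\cup Y$.

Theorem 1 follows from the next two lemmas. The second also shows that Step 4 is well defined.

**Lemma 11.** *For every outcome of Step 1, improving $x$ does not decrease $p_x$. Moreover, $\sum_{x\notin Z^*}p_x\le m/2$.*

**Lemma 12.** *Every draft has at most $k$ members, covers $A$ within $K\lambda$, and contains $Z^*$. Failure is declared with probability at most $2^{-n}$.*

## 5 Discussion

For lotteries over at most $k$ alternatives, the monotonicity that motivates directed coverage can be kept in polynomial time with ratio $O(\log^* k)$.

The rule has two further properties. First, it always selects a *standout alternative* in the sense of Boehmer and Wittmann, if one exists. Such an alternative $x$ satisfies $\|x-a\|_+>\|a-x\|_+$ for all $a\ne x$, so it comes first in $\succ$ and lies in $Z^*$. Second, the additive $\varepsilon$-indicator $I_\varepsilon$, which replaces the sum in $\|\cdot\|_+$ by a maximum, satisfies $I_\varepsilon\le I_{DC}\le dI_\varepsilon$. Theorem 1 therefore also holds for $I_\varepsilon$ with ratio $O(d\log^* k)$.

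Several questions remain open. We do not know whether the ratio $O(\log^* k)$ is possible for deterministic monotone rules, or for monotone rules that always select exactly $k$ alternatives. Filling the unused places cannot worsen directed coverage, but it may break monotonicity. We also make no claim about the split proofness axiom of Boehmer and Wittmann. Finally, our constants and running time are far too large for practical use, and a simpler rule with the same guarantee would be valuable.

## A Background on Monotone Approximation

Caragiannis et al. (2014) designed monotone approximations of an NP-hard voting rule, and our question follows their approach. In mechanism design, combining monotone algorithms need not give a monotone algorithm (Mu'alem and Nisan, 2008), and general black-box transformations face lower bounds (Chawla et al., 2012). Wittmann and Boehmer (2026) characterize a class of Pareto compliant indicators. Their axioms concern how sets are scored, whereas ours concerns the output of an algorithm.

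Several of our ingredients have precedents. Randomly separating the participants who inform a decision from those who may benefit is the basis of random sampling auctions (Goldberg et al., 2006) and of partition mechanisms for impartial selection (Alon et al., 2011). A plain random split can hide an indispensable representative, which is why our net also admits some red alternatives. Prominence is analogous to the distance to the nearest denser point used by Rodriguez and Laio (2014). Lemma 5 uses the standard partition of a forest by depth. Lemma 6 follows the repeated greedy covering of Panigrahy and Vishwanathan (1998) and the use of fractional weights by Archer (2001).

## B Algorithmic Analysis

### B.1 Connections to Asymmetric $k$-Center

**Proof of Lemma 4.** (a) Assign each alternative $a$ to a member $o$ of an optimal set with $\|a-o\|_+\le\mathrm{OPT}$, assigning each $o$ to itself. Let $u$ be the first alternative assigned to $o$. Then
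$$\|u-o\|_+-\|o-u\|_+=\sum_i(u_i-o_i)\ge0,$$
so $\|o-u\|_+\le\mathrm{OPT}$. Every $a$ assigned to $o$ thus satisfies $c(u,a)=\|a-u\|_+\le2\,\mathrm{OPT}$.

(b) Extra constraints cannot lower the least feasible radius. If $g(x)$ is finite, take a fractional $\lambda$-cover and move the weight of $x$ to some $u\neq x$ with $c(u,x)=g(x)$. This gives $\lambda_x^-\le\lambda+g(x)$.

(c) By (M), a fractional $r$-cover with $y_x\ge1$ remains one after the improvement, since $x$ covers itself. Likewise, a fractional $r$-cover with $y_x=0$ after the improvement was already one before. This proves the first two claims.

If $g(x)>C\lambda$, then $x\in Z_\lambda$, so $\lambda=\lambda_x^+$. The new value of $\lambda$ is at most the new value of $\lambda_x^+$, and hence at most the old value of $\lambda$. Since $g(x)$ does not decrease, the inequality is preserved.

(d) The set $Z_0$ covers $A$ within $0$, so the hypothesis implies $\lambda>0$. Let $y$ be a fractional $\lambda$-cover, and consider any $v$ with $c(Z_\lambda,v)>3\lambda$. Let $u$ be the first alternative with $c(u,v)\le\lambda$. Since $u\notin Z_\lambda$, some $u'\succ u$ has $c(u',u)\le\lambda$.

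The sets $\{w:c(w,v)\le\lambda\}$ and $\{w:c(w,u')\le\lambda\}$ are disjoint by the choice of $u$. Each has weight at least $1$. All their members cover $v$ within $3\lambda$ and hence lie outside $Z_\lambda$.

Therefore, halving $y$ outside $Z_\lambda$ yields a fractional $3\lambda$-cover. Since such a $v$ exists, the weight outside $Z_\lambda$ was at least $2$, so the new total is at most $k-1$. We can now add one unit of weight to any $x$. ∎

**Proof of Lemma 5.** For $u\in W\setminus Z_\theta$, choose $u'\succ u$ with $c(u',u)\le\theta$. Then choose $f(u)\in W$ with $c(f(u),u')\le R$. We have $f(u)\succ u$ and $c(f(u),u)\le R+\theta$. Thus $f$ defines a forest on $W$ whose roots are the members of $Z_\theta$.

Partition the non-roots by their depth modulo $Q$, and fix a class. From any member of $W$, at most $Q-1$ applications of $f$ reach that class or a root. The covering radius is therefore at most $R+(Q-1)(R+\theta)$. ∎

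**Proof of Lemma 6.** Compute a fractional $r$-cover $y$, and let $b=k-|Z_r|$. The weight outside $Z_r$ is at most $b$. Let $F=\{v:c(Z_r,v)>r\}$. If $F$ is empty, output $Z_r$. Otherwise $b\ge1$.

Each member of $F$ is fractionally covered by weight outside $Z_r$. By averaging, for any nonnegative masses on $F$, some alternative covers a $1/b$ fraction of the total mass within $r$. Hence, for $a\ge1$, making $\lceil b\ln a\rceil$ greedy choices leaves at most a $1/a$ fraction of the mass uncovered.

First apply this with masses $y_v$ and $a=2k$. We obtain a set $W_1$ of size at most $a_1b$, where $a_1=1+\ln(2k)$. The alternatives that $Z_r\cup W_1$ does not cover within $r$ have total weight at most $1/2$. For every $v$, the set $\{u:c(u,v)\le r\}$ has weight at least $1$ and therefore contains a covered alternative. So $Z_r\cup W_1$ covers the instance within $2r$.

Given $W_i$ of size at most $a_ib$, apply the greedy procedure with unit masses on $W_i\cap F$ and $a=a_i$. Let $W_{i+1}$ consist of the greedy choices and the at most $b$ members of $W_i\cap F$ left uncovered. Then $|W_{i+1}|\le a_{i+1}b$ for $a_{i+1}=2+\ln a_i$, and $Z_r\cup W_{i+1}$ covers $W_i$ within $r$.

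The first index $i$ with $a_i\le4$ depends only on $k$ and is $O(\log^* k)$. The set $Z_r\cup W_i$ covers the instance within $(i+1)r$. Apply Lemma 5 with $Q=4$ and $\theta=r$, and output $Z_r$ together with the smallest class. This class has at most $b$ members, so the claim holds with $\rho=4(i+2)$. ∎

**Proof of Proposition 2.** Chuzhoy et al. (2005) give a quasi-polynomial-time reduction from an NP-complete problem to the following gap problem. The input is an integer $k$ and an $n$-vertex digraph whose vertices are arranged in layers, with arcs only from one layer to the next. In yes-instances, some $k$ vertices reach every vertex by a path of length at most $1$. In no-instances, no $k$ vertices reach every vertex by a path of length at most $h$, where $h=\Theta(\log^* n)$.

Turn each vertex $v$ into an alternative with $n+1$ objectives. The first objective is the index of its layer. For every vertex $w$ there is one further objective, with value $n$ if $v$ reaches $w$ (including $v=w$) and $0$ otherwise.

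If $s$ reaches $a$, then $\|a-s\|_+$ is the difference of their layers, which is their distance in the digraph. Otherwise $\|a-s\|_+\ge n$. In particular, no alternative dominates another. We have $\mathrm{OPT}\le1$ in yes-instances and $\mathrm{OPT}\ge\min(h,n)$ in no-instances. Since $k\le n$, a ratio of $o(\log^* k)$ distinguishes the two cases. ∎

**Proof of Proposition 3.** Select the $k$ alternatives of largest prominence. By (M), improving $x$ does not lower $g(x)$ and does not raise any other prominence. So the rule is monotone.

Let $r=2\,\mathrm{OPT}$, and let $W$ be the set from Lemma 4(a). Then $Z_r\subseteq W$, so $|Z_r|\le k$ and the rule selects all of $Z_r$. The first alternative lies in $Z_r$, so $|W\setminus Z_r|<k$. Lemma 5 with $Q=k$ and $R=\theta=r$ therefore produces an empty class. Hence $Z_r$ covers $A$ within $2kr=4k\,\mathrm{OPT}$. ∎

### B.2 Monotone Credit

**Proof of Lemma 7.** (a) The claims on covering and on parents are immediate from the scan. For the last claim, take a fractional $r$-cover of $A$ and move the weight of each alternative to a net member that covers it within $tr$.

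(b) Fix a possible net $V_0$, an alternative $x\notin V_0$, and the colors of all other alternatives. If the scan produces $V_0$ when $x$ is blue, it also does so when $x$ is red, because the threshold of $x$ only grows. Therefore $\Pr[V=V_0,\ x\text{ red}]\ge\gamma\Pr[V=V_0]$. ∎

**Proof of Lemma 8.** (a) We may assume that $x$ has positive credit before the improvement. Then $x$ is red and eligible.

We first show that the net is unchanged. The alternatives that precede $x$ after the improvement form a prefix of the old order, so the scan treats them as before. Since $x\notin Z$ afterwards, it still has a parent $u$. By (M), $u$ was already a parent of $x$, so it was not remote. Some net member $v$ thus has $c(v,u)\le(t-1)r$, and $v$ lies in this prefix.

It follows that $c(v,x)\le tr$ after the improvement, so the red alternative $x$ is again left out. The rest of the scan is then also unchanged. Hence $V$ and its weights stay the same.

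Next consider eligibility. Remoteness is unchanged for all alternatives other than $x$, and $x$ can only change from not remote to remote. The parent set of $x$ can only shrink, so $x$ stays eligible. All other parent sets can only grow, so no other alternative becomes eligible.

Finally, for $v\in V$, the set $B_\ell(v)$ can change only by gaining $x$. So $x$ remains the heir of every net member whose heir it was.

(b) Each $z\in Z^*$ has $g(z)>K\lambda\ge(D+36\rho)r$. Hence $z$ lies in $V$, has weight at least $1$ in either kind of round, and has no heir. The total weight is at most $k$, so the net members with an heir have total weight at most $m$. ∎

### B.3 Net Members Without Heirs

We use the following observation about main rounds:
$$\text{if }u\text{ is remote and }u'\in B_1(u),\text{ then all of }B_{32}(u')\text{ is red.}\tag{1}$$
Indeed, by Lemma 7(a), a blue member of $B_{32}(u')$ would give $c(V,u)\le r+32r+r=(t-1)r$.

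**Proof of Lemma 9.** Write $q=q(x)$.

(a) By (1) with $u'=u$, each $u\in B_7(x)$ is remote with probability at most $2^{-q(u)}\le1/(64q^4)$. We have $B_2(s)\subseteq B_7(x)$ and $|B_7(x)|\le q$. A union bound gives the claim.

(b) Let $j=\lceil\log_2(2q)\rceil$ and $\gamma=2^{-j}$, so that $1/(4q)<\gamma\le1/(2q)$. The sparse round draws this $j$ with probability at least $\gamma$. Condition on this draw.

Let $E$ be the event that $B_6(x)$ contains no remote alternative. This event is determined by $V$. Blue alternatives are never remote, so $\Pr[E]\ge1-q\gamma\ge1/2$.

Fix a net for which $E$ holds. Since $t=2$ and $x$ is not remote, $B_1(x)$ contains a net member. That member is fractionally covered within $3r$, so $V\cap B_4(x)$ has weight at least $1$.

Each $v\in V\cap B_4(x)$ lies outside $Z$ and so has a parent. By Lemma 7(a), this parent is not in $V$. Its own parents lie in $B_6(x)$, so it is eligible. Hence $v$ has an heir, and this heir lies in $B_5(x)$.

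By Lemma 7(b), each of these heirs is red with conditional probability at least $\gamma$. The unconditional expected total credit in $B_5(x)$ is therefore at least
$$\gamma\cdot\tfrac12\cdot\gamma\ge\frac1{32q^2}.$$
The claim follows from $|B_5(x)|\le q$. ∎

**Proof of Lemma 10.** Fix a fractional $r$-cover $y$ of $A$, independently of the coloring. Let $U$ be the set of all $u'$ such that $q(u')\ge\log_2(4k)$ and $B_{32}(u')$ is entirely red. The expected weight of $U$ is at most $k/(4k)=1/4$. If the round is not typical, then by (1) some set $B_1(u)$ is contained in $U$, so $U$ has weight at least $1$. By Markov's inequality, this has probability at most $1/4$.

Now let $v$ be as in the statement, and suppose that some $s\in B_{D-1}(v)$ is not blocked. If $s\notin V$, then $s$ is eligible. If $s\in V$, then $s$ has a parent, since $s\notin Z$. This parent is outside $V$ and has all its parents in $B_2(s)$, so it is eligible. In both cases $B_D(v)$ contains an eligible alternative, although $v$ has no heir. So every member of $B_{D-1}(v)$ is blocked.

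In particular, $v$ is blocked. Since the round is typical, some $x_0\in B_3(v)$ has $q(x_0)<\alpha_0$. As long as $i<L$ and $x_i$ is not balanced, choose $x_{i+1}\in B_7(x_i)$ with
$$q(x_{i+1})<6+4\log_2q(x_i)<\alpha_{i+1}.$$
All these alternatives lie in $B_{3+7L}(v)=B_{D-32}(v)$.

Suppose the sequence reaches $x_L$. Then $q(x_L)<33$. However, $B_{32}(x_L)\subseteq B_D(v)$ is disjoint from $Z$. Starting from $x_L$, we can therefore move to a parent $32$ times, which gives $33$ distinct members of $B_{32}(x_L)$. This is a contradiction, so the sequence stops at a balanced alternative. ∎

### B.4 The Rule

**Proof of Lemma 11.** By Lemma 4(c), an alternative in $Z^*$ or $Z$ stays in that set when it improves. The value $p_x$ is $1$ on $Z^*$, is $1/26$ on $Z\setminus Z^*$, and is at most $1/26$ elsewhere. So it suffices to consider an alternative $x$ that is outside $Z$ both before and after the improvement.

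By Lemma 4(c), the set $\mathcal R_x$ can only grow. Each radius in the old set is thus at least $\lambda$ in both instances. By Lemma 8(a), no credit of $x$ at such a radius decreases. Hence $h_x$ and $p_x$ do not decrease.

For the sum, the set $Z\setminus Z^*$ contributes at most $m$ to $\sum_{x\notin Z^*}h_x$. Now suppose that $r\in\mathcal R_x$ for some $x\notin Z$. Then some fractional $r$-cover has $y_x\ge1$. Since $r\le12\lambda\le K\lambda$, it also has weight at least $1$ on every member of $Z^*$. Hence $m\ge1$.

By Lemma 8(b), the radius $r$ contributes at most $2m+1\le3m$ over all alternatives. There are at most four radii, so $\sum_{x\notin Z^*}h_x\le13m$. Dividing by $26$ gives the claim. ∎

**Proof of Lemma 12.** Every draft has at most $k$ members, because $|Z|\le k$ and $|T|\le k$. The draft $Z$, when it is used, covers $A$ within $3\lambda$. In any other case, the draft covers $T$ within $Dr$, the set $T$ covers $V$ within $36\rho r$, and $V$ covers $A$ within $35r$. Since $r<6\lambda$ and $D\ge35$, the total is at most $K\lambda$. Any set that covers $A$ within $K\lambda$ contains $Z^*$.

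It follows that $|W\setminus Z^*|\le m$ for every draft $W$. So at least $104$ of its $208$ classes have size at most $m/104$. If $\varphi_s$ denotes the fraction of drafts that contain $s$, then $\beta_s\le\varphi_s/104$. Failure is therefore avoided whenever a draft exists and
$$\varphi_s\le4h_s\qquad\text{for all }s.\tag{2}$$

Inequality (2) always holds for $s\in Z$. This settles the case in which $Z$ is the only draft. In the other case, Lemma 4(b) and (d) show that the radius $r$ of Step 3 belongs to $\mathcal R_s$ for every $s\notin Z$. We omit $r$ from the notation.

Consider the following $4n+1$ quantities of a round. One is the indicator that a main round is typical. For each alternative $s$, there are four more:

- its credit in a main round;
- its credit in a sparse round;
- the indicator that it is the heir of a member of $T$ in a main round;
- the indicator that it is blocked in a main round.

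All of them lie in $[0,n]$. Let $\eta=1/(64n^3)$. By Hoeffding's inequality, all their sample averages are within $\eta$ of their expectations, except with probability at most
$$2(4n+1)e^{-2N\eta^2/n^2}=2(4n+1)e^{-4n}\le2^{-n}.$$
Assume that all averages are this accurate. By Lemma 10, at least half of the main rounds are typical, so drafts exist. Fix $s\notin Z$. It can enter a draft only through case 2 or case 3 of Step 3.

*Case 2.* Here $s$ is the heir of a member of $T$. This event is determined by $V$. Given such a net, Lemma 7(b) shows that $s$ is red with probability at least $1/2$, and it then has credit at least $1$. The probability of the event is thus at most twice the expected credit of $s$. So case 2 selects $s$ in at most a $2\bar a_s+3\eta$ fraction of the main rounds.

*Case 3.* Suppose this case selects $s$ at least once. Then $s$ maximizes $\bar z$ over $B_5(x)$ for some balanced $x$ with $B_6(x)\cap Z=\emptyset$. By Lemma 9(b) and $q(x)\le n$,
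$$\bar z_s\ge\frac1{32q(x)^3}-\eta\ge\frac1{64q(x)^3}.$$
By Lemma 9(a), the right-hand side is at least the probability that $s$ is blocked. By Lemma 10, $s$ is blocked in every round in which case 3 selects it. So case 3 selects $s$ in at most a $\bar z_s+\eta$ fraction of the main rounds.

At least half of the main rounds yield drafts, so
$$\varphi_s\le2(2\bar a_s+\bar z_s+4\eta)\le4\Big(\bar a_s+\bar z_s+\frac1n\Big).$$
Together with $\varphi_s\le1$, this proves (2). ∎

**Proof of Theorem 1.** *Monotonicity.* Fix the outcome of Step 1. Whether or not failure is declared, we have $0\le\beta_x\le p_x\le1/26$ for $x\notin Z^*$. Given $X$, systematic sampling includes each $x\notin Z^*\cup X$ with probability $\pi_x$. So each $x\notin Z^*$ is selected with probability exactly
$$\beta_x+(1-\beta_x)\frac{p_x-\beta_x}{1-\beta_x}=p_x .$$
Members of $Z^*$ are selected with probability $p_x=1$. The distribution of Step 1 depends only on $n$. Averaging Lemma 11 over its outcomes shows that the rule is monotone.

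*Size.* Since $\pi_x\le p_x$, Lemma 11 bounds the total length of the intervals by $m/2$. Hence $|Y|\le\lceil m/2\rceil$. The output has at most $|Z^*|+\lfloor m/104\rfloor+\lceil m/2\rceil\le k$ members. It is nonempty because $Z^*$ contains the first alternative.

*Approximation.* Unless failure is declared, Lemmas 5 and 12 show that $Z^*\cup X$ covers $A$ within
$$208\cdot2K\lambda\le832K\cdot\mathrm{OPT}=O(\log^* k)\cdot\mathrm{OPT}.$$
Failure has probability at most $2^{-n}$. Even then, $Z^*$ covers $A$ within $nK\lambda$. Since $n2^{-n}\le1$, the bound also holds in expectation.

*Running time.* The rule solves polynomially many linear programs and runs $2N$ rounds at each of at most four radii. All probabilities are rationals of polynomial encoding length. In Step 5, it suffices to draw $\xi$ from the multiples of $1/M$ in $[0,1)$, where $M$ is a common denominator of the values $\pi_x$. ∎
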